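# ON THE ERROR PROBABILITIES IN THE ESTIMATION OF A PROBABILITY DENSITY AT A POINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of a density at a point under the pointwise Lipschitz condition of order $\beta>0$ for which ARIMOTO (1972) obtained a mean square error of order $n^{-2\beta/(2\beta+1)}$. The class of densities is supposed known. On the interval where the condition holds, its members are bounded away from zero and have mass bounded away from one.

We construct one estimate which keeps this order and attains Bahadur's bound exactly, at every density of the class and for every fixed deviation up to a constant $\varepsilon_0$. No consistent estimate has a larger error exponent there. For deviations which tend to zero more slowly than $n^{-\beta/(2\beta+1)}$, the same estimate has the largest exponent among all estimates having the above order uniformly. This holds in the worst case over the class, and also at each density satisfying a regularity condition. Neither the bound $\varepsilon_0$ nor the regularity condition can be dropped in general.

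## 1. Introduction

Let

$$X_1,X_2,\dots,X_n \tag{1.1}$$

be independent observations from a density $f$ on the line, whose value at the origin is to be estimated.

We first fix the class of densities. Let $\beta=\nu+q$, where $\nu\ge0$ is an integer and $0<q\le1$. Let $L,\delta,M>0$ and $0<\theta_0<\theta_1$, and put

$$r=\frac{\beta}{2\beta+1},\qquad \omega(u)=L|u|^\beta,\qquad U=[-\delta,\delta],\qquad \Theta=[\theta_0,\theta_1].$$

Let $\mathcal P$ be the set of polynomials of degree at most $\nu$ with constant term in $\Theta$ and other coefficients in $[-M,M]$. The class $\mathcal F$ consists of the densities $f$ such that

$$|f(u)-P_f(u)|\le\omega(u),\qquad u\in U, \tag{1.2}$$

for some $P_f\in\mathcal P$, which is then unique. Nothing is required outside $U$. We assume throughout that, for some $m>0$ and all $P\in\mathcal P$,

$$P-\omega\ge m\ \text{ on }U,\qquad \int_U(P+\omega)\,du\le1-m. \tag{1.3}$$

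This holds whenever $\delta$ is small enough. Condition (1.2) is condition (2.14) of ARIMOTO (1972). Every density which satisfies his condition with a positive order and has $f(0)>0$ belongs to a class of this kind.

We call an estimate $T_n$ *of the best order* if

$$\sup_{f\in\mathcal F}E_f\{T_n-f(0)\}^2=O(n^{-2r}). \tag{1.4}$$

The order $n^{-2r}$ is the one given for kernel estimates by Theorem 2 and Corollary 6 of ARIMOTO (1972). It cannot be improved uniformly (FARRELL 1972; STONE 1980). The best kernels were studied by SACKS and YLVISAKER (1981) and DONOHO and LIU (1991). At an individual density the mean square error gives no satisfactory notion of efficiency, because superefficiency can occur everywhere (BROWN, LOW and ZHAO 1997).

The error probabilities do give such a notion. Write

$$\pi_n(f,t)=\begin{cases}\Pr_f(T_n\ge t),&t>f(0),\\ \Pr_f(T_n\le t),&t<f(0),\end{cases} \tag{1.5}$$

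$$B(f,t)=\inf\{\mathrm{KL}(g,f):g\in\mathcal F,\ g(0)=t\},\qquad \mathrm{KL}(g,f)=\int g\log\frac gf. \tag{1.6}$$

By the inequality of BAHADUR (1971), every estimate which is consistent on $\mathcal F$ satisfies

$$\liminf_{n\to\infty}\frac1n\log\pi_n(f,t)\ge-B(f,t),\qquad \theta_0<t<\theta_1. \tag{1.7}$$

Kernel estimates are far from this bound, since their large deviations have the speed $nh$ only, where $h\to0$ is the bandwidth (LOUANI 1998). MA, VERCHAND and SAMWORTH (2024) determined the minimax quantiles of the error over Hölder classes, up to constant factors. Exact minimax exponents for one prescribed deviation were found by KOROSTELEV (1996) in Gaussian regression and by PUHALSKII and SPOKOINY (1998) in a general setting. JUDITSKY and NEMIROVSKI (2009) treated one prescribed confidence level with finite samples. Estimates built for one deviation need not be consistent, so they are not subject to (1.7).

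All these optimality results concern the worst case. As to (1.7) itself, KESTER and KALLENBERG (1986) showed that it is attained in exponential families with a convex parameter space, and in general is not attained in curved ones. The favourable families are closed under normalized geometric means. The class $\mathcal F$ is not, and we know of no earlier estimate of a density at a point which attains (1.7).

We shall construct an estimate of the best order which gives equality in (1.7) for every $f\in\mathcal F$ and all $t$ within a fixed distance $\varepsilon_0$ of $f(0)$. Its mean square error exceeds that of any estimate chosen in advance by at most $\eta n^{-2r}$, with $\eta$ as small as we please. Among estimates of the best order, it also has the largest exponent for all deviations $\varepsilon_n\to0$ with $n^r\varepsilon_n\to\infty$, both in the worst case and at each regular density. The estimate depends on the class, but not on the deviation. We do not consider its computation.

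The new step is Theorem 1. A geometric mean of two neighbouring densities violates (1.2) only in the second order, and the width of the band (1.2) yields a gain which covers this loss. The other devices are known. We use the grouped likelihood ratio of HOEFFDING (1965), and pass from pairs of hypotheses to an estimate in the spirit of DONOHO and LIU (1991). We combine intervals of different confidence levels as in LEPSKII (1990) and DEVROYE, LERASLE, LUGOSI and OLIVEIRA (2016).

## 2. Main Results

The letters $c,C$ denote positive constants depending only on the class $\mathcal F$.

We shall work with grouped observations. Given $0<v\le\delta$ and an integer $N\ge1$, divide $V=[-v,v]$ into $2N$ cells of length $w=v/N$. Regard the complement of $V$ as one further cell $*$ of measure one, and put $V^*=V\cup\{*\}$. On $V$, a bar means averaging over each cell, and $\|\cdot\|$ is the norm of $L^2(V)$. For a density $f$ we put $\bar f(*)=1-\int_Vf$, so that $\bar f$ is a step density on $V^*$.

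By (1.3), $m\le\bar f\le C$ for $f\in\mathcal F$. For densities $g,g'$ on $V^*$ with values between two such constants,

$$c\|g-g'\|^2\le\mathrm{KL}(g,g')\le C\|g-g'\|^2, \tag{2.1}$$

because $|g(*)-g'(*)|\le\sqrt{2\delta}\,\|g-g'\|$.

A step density $g$ equals $\bar f$ for some $f\in\mathcal F$ with $P_f=P$ if and only if

$$\bar P-\bar\omega\le g\le\bar P+\bar\omega\quad\text{on }V. \tag{2.2}$$

For the sufficiency, take $f=P+\omega(g-\bar P)/\bar\omega$ on $V$ and $f=P$ on $U\setminus V$, and place the remaining mass outside $U$.

Put

$$\bar B(f,t)=\inf\{\mathrm{KL}(\bar g,\bar f):g\in\mathcal F,\ g(0)=t\},$$

which is $+\infty$ outside $\Theta$. The pairs $(\bar g,P_g)$ form a compact convex set of finite dimension. Hence, on $\Theta$, the infimum is attained and $\bar B(f,\cdot)$ is convex and continuous. The function $B(f,\cdot)$ is also convex, and so is continuous on $(\theta_0,\theta_1)$. Moreover

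$$\bar B(f,t)\le B(f,t)\le C\{t-f(0)\}^2,\qquad t\in\Theta. \tag{2.3}$$

The first inequality holds because grouping decreases KL. For the second, add $t-f(0)$ to $f$ on $U$ and multiply $f$ by a suitable constant outside $U$.

**LEMMA 1.** *Let $f_1,f_2\in\mathcal F$ and $D=P_{f_2}-P_{f_1}=\sum d_ku^k$. Define $z$ and $y$ by*

$$\|\bar f_2-\bar f_1\|^2=z^{2\beta+1},\qquad y=z+(\nu+1)w.$$

*If $y\le v$, then $|d_k|\le Cy^{\beta-k}$ for $0\le k\le\nu$.*

*Proof.* Take a multiple $y'$ of $(\nu+1)w$ in $(z,y]$, and divide $[0,y']$ into $\nu+1$ equal intervals. Each is a union of cells. By (1.2) and Schwarz's inequality, the mean of $D$ over each has absolute value at most $Cy'^\beta$.

A polynomial of degree at most $\nu$ with mean zero on $\nu+1$ disjoint intervals vanishes identically. So the largest of these absolute means is a norm. Rescaling to $[0,1]$ gives $|d_k|y'^k\le Cy'^\beta$. ∎

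The following theorem contains no probability.

**THEOREM 1.** *There are constants $\kappa>0$ and $N_0$, depending only on $\mathcal F$, with the following property. Suppose that*

(i) *$0<v\le\delta$ and $N\ge N_0$,*

(ii) *$p$ is an arbitrary step density on $V^*$.*

*Then there is a number $\tau(p)\in\Theta$ such that*

$$\bar B(f,\tau(p))\le\mathrm{KL}(p,\bar f), \tag{2.4}$$

$$|\tau(p)-f(0)|\le C\{\mathrm{KL}(p,\bar f)^r+w^\beta\} \tag{2.5}$$

*for every $f\in\mathcal F$ with $\mathrm{KL}(p,\bar f)\le\kappa v^{2\beta+1}$.*

*Proof.* For each such $f$, the numbers satisfying (2.4) form a nonempty closed subinterval of $\Theta$. Compact intervals which meet pairwise have a common point. It therefore suffices to treat two densities $f_1,f_2$ with $k_i=\mathrm{KL}(p,\bar f_i)\le\kappa v^{2\beta+1}$.

Use the notation of Lemma 1 and put

$$\Delta=\bar f_2-\bar f_1,\qquad \sigma=\|\Delta\|,\qquad e=\sigma+\sup_V|D|.$$

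Since KL dominates the squared Hellinger distance, $\sigma^2\le C\kappa v^{2\beta+1}$. Thus $y/v$ is as small as we please when $\kappa$ is small and $N_0$ is large. Lemma 1 gives $\sup_V|D|\le C(y/v)^q$, so $e$ is also as small as we please.

Lemma 1 further gives $|D(u)|\le C(y+|u|)^\beta$, while $\bar\omega(u)\ge c(|u|+w)^\beta$. Hence

$$|\Delta|\le|\bar D|+2\bar\omega\le C(z^\beta+\bar\omega)\quad\text{on }V. \tag{2.6}$$

Fix $0\le\lambda\le1$ and put

$$\mu=\lambda(1-\lambda),\quad G=\bar f_1^{\,\lambda}\bar f_2^{\,1-\lambda},\quad Z=\int_{V^*}G,\quad Q=G/Z,\quad P=\lambda P_{f_1}+(1-\lambda)P_{f_2}.$$

Expanding $\log(Q/\bar f_i)$, we find for any step densities $g_1,g_2$

$$\begin{aligned}\lambda\mathrm{KL}(g_1,\bar f_1)+(1-\lambda)\mathrm{KL}(g_2,\bar f_2)={}&-\log Z+\lambda\mathrm{KL}(g_1,Q)+(1-\lambda)\mathrm{KL}(g_2,Q)\\&-\mu\int_{V^*}(g_2-g_1)\log(\bar f_2/\bar f_1).\end{aligned} \tag{2.7}$$

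The choice $g_1=g_2=p$ shows that

$$\lambda k_1+(1-\lambda)k_2\ge-\log Z. \tag{2.8}$$

We shall find $g_1,g_2$ in the band (2.2) for which (2.7) is at most $-\log Z$.

First we bound the distance of $Q$ from the band. For $a,b\in[m,C]$,

$$0\le\lambda a+(1-\lambda)b-a^\lambda b^{1-\lambda}\le C\mu(a-b)^2, \tag{2.9}$$

since the second derivative of $a^\lambda b^{1-\lambda}$ in $\lambda$ lies between $0$ and $C(a-b)^2$. Applied to $\bar f_1,\bar f_2$, this gives $0\le1-Z\le C\mu\sigma^2$ and

$$\bar P-\bar\omega-C\mu\Delta^2\le G\le\bar P+\bar\omega\quad\text{on }V.$$

Applied to their minorants $\bar P_{f_i}-\bar\omega$, it gives $G\ge\bar P-\bar\omega-C\mu\bar D^2$. So $G$ is within $C\mu|\Delta||\bar D|$ of the band, and $|Q-G|\le C\mu\sigma^2$. Let $\tilde Q$ be, on each cell of $V$, the point of the band nearest to $Q$. Then

$$\|Q-\tilde Q\|\le C\mu\sigma e. \tag{2.10}$$

Next define on $V$

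$$s=\log\frac{\bar f_2}{\bar f_1}-\log\frac{\bar f_2(*)}{\bar f_1(*)},\qquad s_0=\operatorname{sgn}(s)\min(|s|,\bar\omega).$$

We claim that

$$\|s_0\|\ge c\sigma. \tag{2.11}$$

We may suppose $\sigma>0$. Since $\int_V\Delta s=\int_{V^*}\Delta\log(\bar f_2/\bar f_1)\ge c\sigma^2$, we have $\|s\|\ge c\sigma$. By (2.6) and $\sigma\le\sqrt\delta\,z^\beta$,

$$|s|\le C(|\Delta|+\sigma)\le C(z^\beta+\bar\omega).$$

For $0<\zeta\le1$, the set $\{\bar\omega\le\zeta z^\beta\}$ has measure at most $C\zeta^{1/\beta}z$. It therefore contributes at most $C\zeta^{1/\beta}\sigma^2$ to $\|s\|^2$. Fix $\zeta$, depending only on $\mathcal F$, so that this is at most $\|s\|^2/2$. Outside that set $|s|\le C\bar\omega$, and so $|s_0|\ge c|s|$. This proves (2.11).

Now let $\xi=\gamma\mu s_0$, where $0<\gamma\le1$. As $|\xi|\le\bar\omega$, on each cell at least one of $\tilde Q+\xi$ and $\tilde Q-\xi$ lies in the band. Accordingly take

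$$(g_1,g_2)=(\tilde Q,\tilde Q+\xi)\quad\text{or}\quad(g_1,g_2)=(\tilde Q-\xi,\tilde Q)$$

on that cell, and complete $g_1,g_2$ at $*$ to densities. Both satisfy (2.2), and $g_2-g_1=\xi$ on $V$. By (2.1), for a constant $C_1\ge1$,

$$\mathrm{KL}(g_i,Q)\le C_1\{\|Q-\tilde Q\|^2+\|\xi\|^2\}.$$

The last integral in (2.7) equals $\int_V\xi s\ge\gamma\mu\|s_0\|^2$. With $\gamma=1/(2C_1)$, the right side of (2.7) is thus at most

$$-\log Z+C\mu^2\sigma^2e^2-\tfrac12\gamma\mu^2\|s_0\|^2.$$

By (2.11) this is at most $-\log Z$ once $e$ is below a constant depending only on $\mathcal F$.

Both $g_1$ and $g_2$ come from members of $\mathcal F$ with the value $P(0)$ at the origin. Together with (2.8), this shows that for every $\lambda\in[0,1]$

$$\min_{t\in\Theta}\big[\lambda\{\bar B(f_1,t)-k_1\}+(1-\lambda)\{\bar B(f_2,t)-k_2\}\big]\le0.$$

The bracket is continuous, convex in $t$ and affine in $\lambda$. The minimax theorem gives one $t$ with $\bar B(f_i,t)\le k_i$ for $i=1,2$. This proves (2.4).

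Finally, by (2.4) and (2.1), some $g\in\mathcal F$ has $g(0)=\tau(p)$ and $\|\bar g-\bar f\|^2\le C\,\mathrm{KL}(p,\bar f)$. For small $\kappa$ and large $N_0$, Lemma 1 applies to $f,g$, and its case $k=0$ is (2.5). ∎

We next examine the effect of refining the cells. For $|R|\le\omega$ on the line and real $a$, put

$$I(R,a)=\inf_{H(0)=a}\int_{-\infty}^\infty(|H-R|-\omega)_+^2\,du,\qquad I_*=\inf_{H(0)=1}\int_{-\infty}^\infty(|H|-2\omega)_+^2\,du, \tag{2.12}$$

where $H$ runs over the polynomials of degree at most $\nu$. The function $I(R,\cdot)$ is convex, and a change of scale gives

$$I(R,a)\ge|a|^{1/r}I_*,\qquad I(0,\pm1)=2^{1/\beta}I_*. \tag{2.13}$$

Also $I_*>0$. Indeed, if $H(0)=1$, one of the means of $H$ over the $\nu+1$ equal parts of $[0,y]$ has absolute value at least $c$, whatever $y$ is. It suffices to take $y$ with $2\omega(y)\le c/2$.

**LEMMA 2.** *Let the grouping $(v,N)$ vary with $n$.*

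(i) *If $v=\delta$ and $N\to\infty$, then $\liminf\bar B(f,t)\ge B(f,t)$ for $f\in\mathcal F$ and $t\in\Theta$.*

(ii) *Let $f_n\in\mathcal F$, $f_n(0)\to\theta$, $0<\varepsilon_n\to0$ and $h=\varepsilon_n^{1/\beta}$. Suppose that*

$$R_n(u)=\varepsilon_n^{-1}(f_n-P_{f_n})(hu)$$

*converges to $R$ weakly in $L^2$ of every bounded interval. If $v/h\to\infty$ and $w/h\to0$, then for every $a$*

$$\liminf\varepsilon_n^{-1/r}\bar B(f_n,f_n(0)+a\varepsilon_n)\ge I(R,a)/(2\theta).$$

(iii) *Suppose in (ii) that the convergence is strong, that $P_{f_n}$ tends to an interior point of $\mathcal P$, and that $|f_n-P_{f_n}|\le L'|u|^\beta$ on $U$ with a fixed $L'<L$. Then $I(R,\cdot)$ is finite and continuous, and*

$$\varepsilon_n^{-1/r}B(f_n,f_n(0)+a\varepsilon_n)\to I(R,a)/(2\theta).$$

*Proof.* In (i) and (ii), pass to a subsequence along which the lower limit is a finite limit, and let $g_n$ attain $\bar B$.

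(i) Along a further subsequence, $P_{g_n}$ converges and $g_n$ converges weakly in $L^2(U)$ to some $g$. Extended outside $U$ by a multiple of $f$, a version of $g$ belongs to $\mathcal F$ and has $g(0)=t$. Since $w\to0$, the functions $\bar g_n,\bar f$ converge weakly on $U$ to $g,f$, and the masses at $*$ converge. On pairs with values in $[m,C]$, KL is convex and continuous in norm, hence weakly lower semicontinuous. This gives (i).

(ii) Here $\varepsilon_n^{1/r}=h^{2\beta+1}$. By (2.1) and Lemma 1, the polynomials $\varepsilon_n^{-1}(P_{g_n}-P_{f_n})(hu)$ have bounded coefficients. Along a subsequence they tend to some $H$ with $H(0)=a$. Since $w/h\to0$, we may also suppose that $\varepsilon_n^{-1}(\bar g_n-\bar f_n)(hu)$ tends weakly on bounded intervals to $H+R'-R$, where $|R'|\le\omega$. This limit has absolute value at least $(|H-R|-\omega)_+$.

Write KL as the integral of the nonnegative function $\bar g_n\log(\bar g_n/\bar f_n)-\bar g_n+\bar f_n$. For fixed $k$, this function is $(1+o(1))(\bar g_n-\bar f_n)^2/(2\theta)$ uniformly on $|u|\le kh$. Use the weak lower semicontinuity of the $L^2$ norm and let $k\to\infty$.

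(iii) The lower limit follows from (ii), applied to any grouping as there, and (2.3). Given $H$ with $H(0)=a$, put

$$\phi_n=\operatorname{sgn}(H-R_n)(|H-R_n|-\omega)_+.$$

These functions vanish outside the bounded set $\{|H|>(L-L')|u|^\beta\}$ and are uniformly bounded. For the same reason the convex function $I(R,\cdot)$ is finite, and so it is continuous.

Take $g_n=f_n+\varepsilon_n\phi_n(\cdot/h)$ on $U$, and a multiple of $f_n$ outside $U$. Since $|R_n+\phi_n-H|\le\omega$, for large $n$ we have $g_n\in\mathcal F$ with $P_{g_n}=P_{f_n}+\varepsilon_nH(\cdot/h)$. Moreover

$$\mathrm{KL}(g_n,f_n)=\frac{1+o(1)}{2\theta}\,\varepsilon_n^2h\int\phi_n^2+O(\varepsilon_n^2h^2),$$

and $\int\phi_n^2\to\int(|H-R|-\omega)_+^2$. Taking the infimum over $H$ completes the proof. ∎

We now construct the estimate. Let $J$ be the largest integer with $2^J\le\kappa\delta^{2\beta+1}n$. Let $j_0$ be a large fixed integer, and for $j_0\le j\le J$ put

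$$h_j=(2^j/n)^{1/(2\beta+1)},\qquad v_j=\min(jh_j,\delta),\qquad N_j=j^2.$$

For the grouping $(v_j,N_j)$, let $\hat p_j$ be the histogram of (1.1), and write

$$\tau_j=\tau(\hat p_j),\qquad K_j=\mathrm{KL}(\hat p_j,\bar f).$$

Denote the corresponding $\bar B$ by $\bar B_j$. Each $\hat p_j$ has finitely many possible values, so no question of measurability arises.

For large $j_0$ we have $N_j\ge N_0$ and $2^j/n\le\kappa v_j^{2\beta+1}$, and the cells have length at most $h_j/j$. By (2.5) there is a constant $C_0$, independent of $j_0$, such that

$$nK_j\le2^j\quad\text{implies}\quad|\tau_j-f(0)|\le\rho_j:=C_0(2^j/n)^r. \tag{2.14}$$

Starting from an arbitrary estimate $S_{j_0-1}=\tilde T_n$, define

$$S_j=\text{the point of }[\tau_j-\rho_j,\tau_j+\rho_j]\text{ nearest to }S_{j-1},\qquad T_n=S_J. \tag{2.15}$$

If $J<j_0$, take $T_n=\tilde T_n$.

We call $f\in\mathcal F$ *regular* if the following three conditions hold:

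- $P_f$ is interior to $\mathcal P$;
- (1.2) holds with some constant $L'<L$;
- every sequence $h\to0$ has a subsequence along which $h^{-\beta}(f-P_f)(hu)$ converges in $L^2$ of every bounded interval.

The last condition holds if $f^{(\nu)}$ is Lipschitz of order $q$ near the origin, by the Arzelà–Ascoli theorem. It also holds if $(f-P_f)(u)/|u|^\beta$ has one-sided limits at the origin.

**THEOREM 2.** *Suppose that $\mathcal F$ satisfies (1.3). There is an $\varepsilon_0>0$, depending only on $\mathcal F$, such that for every estimate $\tilde T_n$ and every $\eta>0$, the estimate (2.15) with $j_0$ large enough has the following properties.*

(i) *It is of the best order, and for all $n$ and $f\in\mathcal F$*

$$E_f\{T_n-f(0)\}^2\le E_f\{\tilde T_n-f(0)\}^2+\eta n^{-2r}. \tag{2.16}$$

(ii) *For every $f\in\mathcal F$ and $t\in(\theta_0,\theta_1)$ with $0<|t-f(0)|\le\varepsilon_0$,*

$$\frac1n\log\pi_n(f,t)\to-B(f,t). \tag{2.17}$$

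(iii) *For every regular $f$ and every sequence $t_n\to f(0)$ with $n^r|t_n-f(0)|\to\infty$,*

$$\frac{\log\pi_n(f,t_n)}{nB(f,t_n)}\to-1. \tag{2.18}$$

(iv) *For every sequence $\varepsilon_n\to0$ with $n^r\varepsilon_n\to\infty$,*

$$\frac{1}{n\varepsilon_n^{1/r}}\log\sup_{f\in\mathcal F}\Pr\nolimits_f\{|T_n-f(0)|\ge\varepsilon_n\}\to-\frac{I_*}{2\theta_1}. \tag{2.19}$$

*For any estimate of the best order, the lower limits of the left sides of (2.17)–(2.19) are at least the right sides. For (2.17), consistency on $\mathcal F$ is enough.*

*Proof.* We use the following inequality of AGRAWAL (2020). If $\hat p$ is the empirical distribution of $n$ independent observations from a distribution $p$ on $k+1$ cells, then

$$\Pr\{n\,\mathrm{KL}(\hat p,p)\ge x\}\le\exp(-x)\,\{x\exp(1)/k\}^k,\qquad x>k. \tag{2.20}$$

Here $k=2j^2$. Thus, for $j\ge j_0$ and $j_0$ large,

$$\Pr\nolimits_f(nK_j>2^j)\le\exp(-2^{j-1}). \tag{2.21}$$

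*The mean square error.* If $nK_j\le2^j$, the $j$-th interval in (2.15) contains $f(0)$. The $j$-th step then does not increase the error, and leaves an error of at most $2\rho_j$.

If this happens for all $j$, the error of $T_n$ is at most $\min\{|\tilde T_n-f(0)|,2\rho_{j_0}\}$. Otherwise let $j$ be the largest index with $nK_j>2^j$. The error is at most $2\rho_{j+1}$ if $j<J$. It is at most $\theta_1+\rho_J\le C\rho_J$ if $j=J$, since $\rho_J\ge c$. These cases contribute at most

$$Cn^{-2r}\sum_{j\ge j_0}2^{2rj}\exp(-2^{j-1})$$

to the mean square error. This proves (i) for large $j_0$.

*Upper bounds for the probabilities.* Choose $\varepsilon_0$ so that both $\varepsilon_0^{1/r}$ and $C\varepsilon_0^2$, with $C$ from (2.3), are at most $\kappa\delta^{2\beta+1}$. We treat upward deviations; downward ones are symmetric.

Let $f_n\in\mathcal F$ and $0<\varepsilon_n\le\varepsilon_0$, and suppose that $x_n=n\varepsilon_n^{1/r}\to\infty$. Fix an integer $A$ so large that $\zeta=C_02^{-rA}<1$, and put

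$$l=\lfloor\log_2x_n\rfloor,\qquad i=l-A,\qquad t_n=f_n(0)+\varepsilon_n,\qquad t_n'=f_n(0)+(1-\zeta)\varepsilon_n.$$

For large $n$ we have $j_0\le i\le J$ and $\rho_i\le\zeta\varepsilon_n$. By (2.15),

$$T_n\le\max\Big\{\tau_i+\rho_i,\ \max_{i<j\le J}(\tau_j-\rho_j)\Big\}.$$

Hence $T_n\ge t_n$ implies one of two events. Either $\tau_j\ge t_n'$ for some $j\le J$ with $|j-l|\le A$, or $nK_j>2^j$ for some $j>l+A$. By (2.21), the second has probability at most $2\exp(-2^{A-1}x_n)$.

In the first event $t_n'\in\Theta$. Since $\bar B_j(f_n,\cdot)$ is nondecreasing to the right of $f_n(0)$, (2.4) gives

$$K_j\ge\min\{\bar B_j(f_n,t_n'),\ \kappa v_j^{2\beta+1}\}.$$

If $v_j=\delta$, the minimum is its first term, by (2.3) and the choice of $\varepsilon_0$. Otherwise $n\kappa v_j^{2\beta+1}=\kappa j^{2\beta+1}2^j$, which exceeds $2^{A-1}x_n$ for large $n$. In both cases $nK_j\ge\min\{n\bar B_j(f_n,t_n'),2^{A-1}x_n\}$.

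Apply (2.20) at this level, or the trivial bound if the level is at most $2j^2$. As $j^2\log x_n=o(x_n)$, we obtain

$$\frac{\log\pi_n(f_n,t_n)}{x_n}\le-\min\Big\{\min_{|j-l|\le A,\ j\le J}\varepsilon_n^{-1/r}\bar B_j(f_n,t_n'),\ 2^{A-1}\Big\}+o(1). \tag{2.22}$$

Suppose first that $f_n=f$ and $t_n=t$ are fixed. For the indices in (2.22), $v_j=\delta$ eventually and $N_j\to\infty$. Apply Lemma 2(i), let $A\to\infty$, and use the continuity of $B(f,\cdot)$. This gives the upper bound in (2.17).

Suppose next that $\varepsilon_n\to0$. Every subsequence has a further subsequence along which $f_n(0)\to\theta$ and $R_n\to R$ weakly. For the indices in (2.22), $h_j/h$ stays between two positive constants and $j\to\infty$. So Lemma 2(ii) applies, and along that subsequence

$$\limsup\frac{\log\pi_n(f_n,t_n)}{x_n}\le-\min\Big\{\frac{I(R,1-\zeta)}{2\theta},\ 2^{A-1}\Big\}. \tag{2.23}$$

As $f_n$ is arbitrary, (2.13) and $A\to\infty$ give the upper bound in (2.19).

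If $f_n=f$ is regular, we may take the convergence to be strong. By Lemma 2(iii), $I(R,\cdot)$ is continuous and $nB(f,t_n)/x_n\to I(R,1)/(2\theta)$, which is positive by (2.13). Letting $A\to\infty$ in (2.23) gives the upper bound in (2.18).

*Lower bounds for the probabilities.* These follow by Bahadur's change of measure. For any event $\mathcal E$ determined by (1.1), grouping the sample space into $\mathcal E$ and its complement gives

$$n\,\mathrm{KL}(g,f)\ge\Pr\nolimits_g(\mathcal E)\log\frac1{\Pr_f(\mathcal E)}-\log2. \tag{2.24}$$

Let $T_n$ be consistent and $t>f(0)$. If $g\in\mathcal F$ and $g(0)>t$, then $\Pr_g(T_n\ge t)\to1$. Thus (2.24) and the continuity of $B(f,\cdot)$ give (1.7).

Now let $T_n$ be of the best order. Let $f_n,\varepsilon_n$ be as in Lemma 2(iii), with $x_n\to\infty$. For $a>1$ choose $g_n\in\mathcal F$ with $g_n(0)=f_n(0)+a\varepsilon_n$ and $n\,\mathrm{KL}(g_n,f_n)/x_n\to I(R,a)/(2\theta)$. Chebyshev's inequality and (1.4) show that $\Pr_{g_n}(T_n\ge t_n)\to1$. Using (2.24) and letting $a\downarrow1$, we get

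$$\liminf\frac{\log\pi_n(f_n,t_n)}{x_n}\ge-\frac{I(R,1)}{2\theta}. \tag{2.25}$$

Applied along subsequences with $f_n=f$, this is the lower bound in (2.18).

For (2.19), take $H$ with $H(0)=1$, $0<L'<L$ and $\theta\in(\theta_0,\theta_1)$. Put

$$R=\operatorname{sgn}(H)\min(|H|,L'|u|^\beta),\qquad f_n=\theta+\varepsilon_nR(\cdot/h)\ \text{ on }U,$$

and place the remaining mass outside $U$. Then (2.25) applies, and

$$I(R,1)\le\int\{|H|-(L+L')|u|^\beta\}_+^2\,du.$$

Let $L'\uparrow L$ and $\theta\uparrow\theta_1$, and take the infimum over $H$.

By (i), all these lower bounds apply to the estimate (2.15). The proof is complete. ∎

The theorem gives the exact constant for the quantiles of the error.

**COROLLARY 1.** *Suppose that $\alpha_n\to0$ and $\log(1/\alpha_n)=o(n)$. For the estimate of Theorem 2, the least $\varepsilon$ such that $\sup_{f\in\mathcal F}\Pr_f\{|T_n-f(0)|>\varepsilon\}\le\alpha_n$ is asymptotically equal to*

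$$\Big\{\frac{2\theta_1}{I_*}\,\frac{\log(1/\alpha_n)}{n}\Big\}^{r}. \tag{2.26}$$

*No estimate of the best order has a smaller constant, for any such sequence $\alpha_n$. If $\beta\le2$, then*

$$I_*=\frac{4\beta^2}{(\beta+1)(2\beta+1)}\,(2L)^{-1/\beta}. \tag{2.27}$$

*Proof.* Apply (2.19) and its lower bound to constant multiples of (2.26). By convexity and symmetry, the infimum defining $I_*$ may be taken over even $H$. If $\nu\le1$, this leaves $H=1$, and integration gives (2.27). ∎

**COROLLARY 2.** *Suppose that*

(i) *$f$ is regular and $f(u)-P_f(u)=o(|u|^\beta)$ as $u\to0$,*

(ii) *$\varepsilon_n\to0$ and $n^r\varepsilon_n\to\infty$.*

*Then the estimate of Theorem 2 satisfies*

$$\log\Pr\nolimits_f\{|T_n-f(0)|\ge\varepsilon_n\}\sim-\frac{2^{1/\beta}I_*}{2f(0)}\,n\varepsilon_n^{2+1/\beta},$$

*and no estimate of the best order has a larger exponent at $f$.*

This follows from (2.18) and its lower bound, Lemma 2(iii) with $R=0$, and (2.13).

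Finally we show that the restrictions in parts (ii) and (iii) of Theorem 2 are not caused by our construction.

**THEOREM 3.** *Let $0<\beta\le1$.*

(i) *There is a class $\mathcal F$ satisfying (1.3) in which no estimate has the property (2.17) for all $f\in\mathcal F$ and all $t\in(\theta_0,\theta_1)$, $t\ne f(0)$.*

(ii) *In every class satisfying (1.3), each estimate of the best order violates (2.18) at some $f$ which satisfies the first two conditions of regularity.*

*Proof.* (i) Take $\delta=1/4$, $\Theta=[a,1]$ and $\omega(u)=\frac a2|4u|^\beta$, where $a>0$ is small. In this part $c$ and the constant in $O(\cdot)$ do not depend on $a$.

Let $f_1=a+\omega$ and $f_2=1$ on $U$, with the remaining masses spread uniformly on $[1,2]$. Put $Q=\sqrt{f_1f_2}/Z$, where $Z=\int\sqrt{f_1f_2}\le1$. In computing $B(f_i,t)$ we need only consider densities $g_i$ of the same form outside $U$.

If $g_1(0)=g_2(0)=t$, then $|g_2-g_1|\le a$, so that

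$$\int(g_2-g_1)\log(f_2/f_1)=O(a\log(1/a)).$$

On $U$ we have $|\sqrt{g_1}-\sqrt t|\le\sqrt a$. On the other hand, $\sqrt Q=a^{1/4}Z^{-1/2}(1+|4u|^\beta/2)^{1/4}$ is at distance at least $ca^{1/4}$ from the constants in $L^2(U)$. Hence $\mathrm{KL}(g_1,Q)\ge c\sqrt a$ for small $a$.

The identity (2.7) holds equally without grouping. With $\lambda=1/2$ and $a$ small, it shows that the functions

$$b_i(t)=B(f_i,t)-\mathrm{KL}(Q,f_i),\qquad i=1,2,$$

have a positive sum on $\Theta$. They are continuous on $(a,1)$. By (2.3), $b_1<0$ near $a$ and $b_2<0$ near $1$. Therefore $b_1(t)=b_2(t)>0$ for some $t\in(a,1)$.

Suppose that (2.17) held at $(f_1,t)$ and $(f_2,t)$. The law of large numbers for $\log(Q/f_1)$ under $Q$ would give

$$\Pr\nolimits_Q(T_n\ge t)\le o(1)+\exp\big[n\{\mathrm{KL}(Q,f_1)+b_1(t)/2\}\big]\,\pi_n(f_1,t)\to0.$$

In the same way $\Pr_Q(T_n\le t)\to0$, which is impossible.

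(ii) Fix $\theta\in(\theta_0,\theta_1)$ and $a>0$ with $\omega(2a)\le1/2$. Put $\varepsilon_n=n^{-r/2}$, $h=\varepsilon_n^{1/\beta}$ and $t_n=\theta+\varepsilon_n$, so that $x_n=\sqrt n$. We construct densities $f_k$ which equal $\theta$ near the origin and satisfy $|f_k-\theta|\le\omega/2$ on $U$, starting with $f_1=\theta$ on $U$.

Given $f_k$, (2.25) provides an arbitrarily large $n=n_k$ with

$$\pi_n(f_k,t_n)>\exp\Big[-x_n\Big\{\frac{I(0,1)}{2\theta}+\frac1k\Big\}\Big]. \tag{2.28}$$

Take $n_k$ so large that $f_k=\theta$ on $|u|\le L^{-1/\beta}h$. Obtain $f_{k+1}$ by adding the odd function $\frac12\omega(u)\operatorname{sgn}\sin(\Lambda u)$ on $ah\le|u|\le2ah$.

As $\Lambda\to\infty$ with $n$ fixed, the probability under $f_{k+1}$ of each event tends to its probability under $f_k$. Indeed, this is true for rectangles, and the joint densities have a common integrable majorant. So (2.28) holds for $f_{k+1}$ when $\Lambda$ is large. If the $n_k$ increase fast enough, the later changes are so small in $L^1$ that (2.28) holds at every $n_k$ for $f=\lim f_k$. We may also suppose that $n_{k+1}/n_k\to\infty$.

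Since $\nu=0$, every $g\in\mathcal F$ with $g(0)=t_n$ satisfies $g\ge t_n-\omega$ on $U$. Consequently, along $n=n_k$,

$$\frac{nB(f,t_n)}{x_n}\ge\frac{1+o(1)}{2\theta}\int_{\omega\le1}(1-\omega-R_n)_+^2\,du\to\frac1{2\theta}\Big\{I(0,1)+\frac14\int_{a\le|u|\le2a}\omega^2\,du\Big\}.$$

The limit holds because $R_n$ is odd, has absolute value $\omega/2$ almost everywhere on $a\le|u|\le2a$, and vanishes on the rest of $\{\omega\le1\}$ outside a shrinking neighbourhood of the origin. Comparison with (2.28) shows that (2.18) fails at $f$. ∎
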